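# Representation and decidability for Dempster's rule on formal concepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study which values Dempster's rule can produce on finitely many named categories, when the evidence ranges over all finite formal contexts with empty bottom concept. We give an exact normal form for plausibility and conflict, averaged over panels of bounded size, which does not depend on the number of respondents. We also show that normalised combinations can be prescribed freely on an extension of the context, provided that each keeps its focal concepts. It follows that two logics with Dempster's rule are decidable: one for plausibility and conflict, and one for belief and plausibility.

## 1 Introduction

**Dempster-Shafer theory on concepts.** Dempster-Shafer theory [17] pools independent random sets by intersecting them and conditioning on a nonempty outcome. Belief functions also make sense on lattices [14]. Frittella, Manoorkar, Palmigiano, Tzimoulis and Wijnberg [11] defined belief, plausibility and Dempster's rule on concept lattices. Following [6], they represented the belief and plausibility of one mass function as inner and outer measures. They left two tasks open: to understand these functions better, and to develop a logic of conceptual evidence.

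**Logics of evidence.** Logics of belief functions are known over Boolean algebras [5, 7, 13] and De Morgan algebras [1]. Adding Dempster's rule to the language is harder, because the rule does not commute with coarsening [17]. The beliefs of the sources in the named categories do not determine their combined belief.

On sets, one can avoid the difficulty by confining the evidence to the finite algebra of formulas. On concepts, three variables already generate an infinite lattice. We therefore need to represent all the combinations of the sources simultaneously. We know of no published result of this kind. We prove two, for finite contexts whose bottom concept has empty extension.

**Plausibility and conflict.** Consider a survey with at least $d$ independent respondents. For $k\le d$, let $\kappa(c,k)$ be the unnormalised plausibility of the category $c$, averaged over all panels of $k$ respondents. The average conflict is then $1-\kappa(\top,k)$. Apart from boundary conditions, the only law is that
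$$\kappa(c,k)^{1/k}\ \text{ is non-decreasing in } c \text{ and non-increasing in } k.$$
For several groups of respondents, Theorem 3.3 describes the possible values by a normal form of bounded size. They form a compact semialgebraic set that does not depend on the sizes of the groups. In particular, every survey is matched exactly by arbitrarily large groups of interchangeable respondents. This resembles a finite de Finetti theorem [4] with no error term. It fails on sets (Section 5).

**Belief and plausibility.** If only normalised values are observed, the numerical constraints between different combinations disappear. Theorem 3.6 shows that the masses of finitely many combinations can be changed independently of one another, provided that each keeps its focal concepts. This is an analogue of Saari's results on voting paradoxes [16]. The resulting logic is decidable. For linear formulas without repeated sources, its satisfiability problem is NP-complete, as for the logic of [7], which has no combination.

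**Methodology.** Lemma 2.1 is the real-valued form of the coloured Kruskal-Katona theorem of Frankl, Füredi and Kalai [9]. Compressing one colour at a time goes back to [2]. To bound the size of the result, we use the extreme-point argument of reverse convex programming [15]. Proposition 3.5 adapts the box theorem of Bollobás and Thomason [3]. The sums of contexts in Section 3.3 follow the frame-theoretic construction of [11].

**Structure of the paper.** Section 2 proves a normal form for down-sets in products of weighted posets. Section 3 derives the two representation theorems and their logical consequences. Sections 4 and 5 give examples, and Section 6 lists what remains open.

## 2 Order-theoretic analysis

In this section, we isolate the combinatorics of conflict. Fix $n,d\ge1$ and write $[k]=\{1,\dots,k\}$. Let $E_d=\{0,\dots,d\}^n\setminus\{0\}$, with unit vectors $1_i$. We use Bernoulli's inequality in the form
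$$1+kx\le(1+k'x)^{k/k'}\qquad(1\le k'\le k,\ \ 1+k'x\ge0).\tag{1}$$

**Weighted posets.** A *weighted poset* is a finite poset $Z$ with a least element $0$, in which each $z$ has a degree $|z|\in\{0,\dots,d\}$ and a weight $w(z)\ge0$. We require that $0$ is the only element of degree $0$, and that the weights in each degree sum to $1$.

Let $w_k(U)$ be the total weight of the elements of degree $k$ in $U$. We call $Z$ *regular* if $w_k(U)^{1/k}$ is non-increasing in $k\in[d]$ for every down-set $U$. We need two kinds of weighted posets.

* Let $(V_\rho,p_\rho)$, $\rho\in[M]$, be finite probability spaces, with $M\ge d$. Their *choice poset* consists of the partial functions $z$ with $z(\rho)\in V_\rho$ and domain of size $|z|\le d$, ordered by restriction. The weights are $w(z)=\binom M{|z|}^{-1}\prod_{\rho\in\operatorname{dom}z}p_\rho(z(\rho))$.
* Let $0=\theta_0\le\theta_1\le\dots\le\theta_s=1$. The *step poset* with these $s$ *thresholds* is $[d]\times[s]$ with the product order and a new least element $0$. The element $(k,j)$ has degree $k$ and weight $\theta_j^k-\theta_{j-1}^k$.

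**Lemma 2.1** (cf. [9]). *Choice posets are regular.*

*Proof.* Allow domains of every size, let $U$ be a down-set, and put $u_k=w_k(U)$. We prove $u_{k+1}\le u_k^{(k+1)/k}$ for $1\le k<M$ by induction on $M$. The case $M=1$ is vacuous.

Let $U^\circ$ consist of the members of $U$ that are undefined at $M$. For $v\in V_M$, let $U_v\subseteq U^\circ$ consist of those whose extension by $M\mapsto v$ lies in $U$. These are down-sets for the first $M-1$ spaces. Let $b_j$ and $a_j(v)$ be their weights in degree $j$, computed for those spaces. Put $b_M=0$ and $\alpha_j=\sum_vp_M(v)a_j(v)$. Then
$$u_k=\tfrac kM\,\alpha_{k-1}+\big(1-\tfrac kM\big)b_k .$$

We claim that $a_k(v)\le a_{k-1}(v)\,b_k^{1/k}$. For $k\ge2$, multiply the inductive inequality $a_k(v)^{(k-1)/k}\le a_{k-1}(v)$ by $a_k(v)^{1/k}\le b_k^{1/k}$. For $k=1$, note that $a_0(v)=1$ unless $U_v$ is empty. The induction hypothesis also gives $b_{k+1}\le b_k^{(k+1)/k}$.

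If $b_k=0$, it follows that $u_{k+1}=0$. Otherwise let $x=(\alpha_{k-1}/b_k-1)/M$. Then
$$u_k=b_k(1+kx)\qquad\text{and}\qquad u_{k+1}\le b_k^{(k+1)/k}\big(1+(k+1)x\big),$$
and (1) concludes the proof. ∎

**Down-sets in products.** Let $T$ be a finite poset, and put $N=|T|\,|E_d|$. For a down-set $D$ of $T^{op}\times Z_1\times\dots\times Z_n$ and for $(c,e)\in T\times E_d$, define
$$\kappa_D(c,e)=\sum_{\substack{(c,z_1,\dots,z_n)\in D\\ |z_i|=e_i\text{ for all }i}}w(z_1)\cdots w(z_n).$$

**Theorem 2.2.** *Let $Z_1,\dots,Z_n$ be regular and let $D$ be as above. There are step posets $S_1,\dots,S_n$, with $N+1$ thresholds each, and a down-set $D'$ of $T^{op}\times S_1\times\dots\times S_n$ such that $\kappa_{D'}=\kappa_D$. Moreover, $D$ and $D'$ have the same projection to $T$.*

*Proof.* We replace one regular factor $Z_i$ by a step poset, assuming nothing about the other weighted posets. The theorem follows by doing so for each $i$ in turn.

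Let $Y$ be the product of $T^{op}$ and the other factors. For $y\in Y$, let $w(y)$ be the product of the weights of its coordinates in those factors. Let $D_y\subseteq Z_i$ be the fibre of $D$ over $y$. The set $Q=\{(y,k): D_y\ne\varnothing,\ k\in[d]\}$ is a down-set of $Y\times[d]$.

Let $F$ be the set of all $v\in[0,1]^Q$ that satisfy the following conditions.

1. $v(y,k)^{1/k}\le v(y',k')^{1/k'}$ whenever $(y',k')\le(y,k)$ in $Q$.
2. $\sum_y w(y)\,v(y,e_i)=\kappa_D(c,e)$ for each $(c,e)$ with $e_i\ge1$. The sum runs over the $y$ with $D_y\neq\varnothing$, first coordinate $c$, and degrees $(e_l)_{l\ne i}$.

By regularity, $v(y,k)=w_k(D_y)$ defines a point of $F$. Since $F$ is compact, we can choose $v\in F$ of largest Euclidean norm. Put $r(y,k)=v(y,k)^{1/k}$.

We claim that $r$ takes at most $N$ values in $(0,1)$. Suppose that these values are $r_1,\dots,r_m$, with $m>N$. For $\alpha\in\mathbb R^m$, define
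$$\delta(y,k)=\begin{cases}k\,r_j^{\,k}\,\alpha_j&\text{if }r(y,k)=r_j,\\ 0&\text{if }r(y,k)\in\{0,1\}.\end{cases}$$
The map $\alpha\mapsto\delta$ is linear and injective, and condition 2 consists of at most $N$ equations. Hence some such $\delta\ne0$ solves the corresponding homogeneous system.

For small $|\tau|$, the point $v+\tau\delta$ lies in $[0,1]^Q$ and satisfies condition 2. We check condition 1. Strict inequalities persist, and equalities with common value $0$ or $1$ are unchanged. An equality with common value $r_j$ becomes
$$r_j(1+k\tau\alpha_j)^{1/k}\le r_j(1+k'\tau\alpha_j)^{1/k'},$$
which holds by (1) for both signs of $\tau$. Thus $v$ is the midpoint of two distinct points of $F$. This contradicts its choice and proves the claim.

Take as thresholds the positive values of $r$, padded with copies of $1$ to a list of length $N+1$. Define
$$D'=\{(y,0):D_y\ne\varnothing\}\ \cup\ \{(y,(k,j)):(y,k)\in Q,\ \theta_j\le r(y,k)\}.$$
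This is a down-set by condition 1. For $(y,k)\in Q$, the weights of degree $k$ in its fibre over $y$ telescope to $r(y,k)^k=v(y,k)$. So condition 2 gives $\kappa_{D'}(c,e)=\kappa_D(c,e)$ when $e_i\ge1$. The elements $(y,0)$ are the same in $D$ and $D'$, which settles the case $e_i=0$ and the claim about projections. ∎

## 3 Conceptual surveys and their representation

In this section, we apply this analysis to concepts. Section 3.1 fixes the definitions. Section 3.2 treats plausibility and conflict, Section 3.3 treats belief and plausibility, and Section 3.4 turns to logic.

### 3.1 Preliminaries and definitions

**Formal contexts.** A formal context $\mathbb P=(A,X,I)$ consists of objects, features and an incidence relation [12]. The extensions of its concepts are the intersections of the sets $\{a:aIx\}$, $x\in X$. Ordered by inclusion, they form the concept lattice $\mathbb P^+$.

Throughout, *$\mathbb P^+$ is finite and its bottom $\bot$ has empty extension*. Hence a concept has nonempty extension exactly when it differs from $\bot$. By an *embedding* we mean an injective map that preserves $\wedge,\vee,\bot$ and $\top$.

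**Evidence.** As in [11], a *mass function* is a probability distribution $m$ on $\mathbb P^+\setminus\{\bot\}$. The concepts of positive mass are *focal*, and
$$\mathsf{bel}_m(c)=\sum_{x\le c}m(x),\qquad \mathsf{pl}_m(c)=\sum_{x\wedge c\ne\bot}m(x).$$
To combine mass functions, draw one concept from each, independently, and take the meet. The *conflict* is the probability that this meet is $\bot$. If the conflict is below $1$, the Dempster combination is the law of the meet, conditioned on being different from $\bot$.

The next lemma adds new concepts to a lattice without disturbing its operations.

**Lemma 3.1.** *Let $L$ be a finite lattice and $V$ a finite set of tokens, disjoint from $L$. Let $O$ be a set of pairs $(l,\sigma)$ with $l\in L\setminus\{\bot\}$ and $\sigma\subseteq V$, containing all such pairs with $\sigma=\varnothing$. Form the context with objects $O$ and features $L\cup V$, in which $(l,\sigma)$ has the features $c\ge l$ and the features $v\in\sigma$.*

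*Write $\langle x\rangle$ for the concept of all objects with feature $x$. Then the bottom concept is empty, $c\mapsto\langle c\rangle$ is an embedding of $L$, and $\langle c\rangle\wedge\bigwedge_{v\in\sigma}\langle v\rangle$ has extension*
$$\{(l,\sigma')\in O:\ l\le c,\ \sigma\subseteq\sigma'\}.$$

*Proof.* The formula and the preservation of meets and bounds are immediate, and $\langle\bot\rangle$ is empty. The objects $(l,\varnothing)$ give injectivity.

Suppose that $c\vee c'\ne\bot$. The objects of $\langle c\rangle$ and $\langle c'\rangle$ include some $(l,\varnothing)$, so they share no token. Their common features in $L$ are the upper bounds of $c\vee c'$. Hence $\langle c\rangle\vee\langle c'\rangle=\langle c\vee c'\rangle$. The remaining case is trivial. ∎

### 3.2 Representing plausibility and conflict

Let $T$ be a finite poset of named categories, with bounds $\bot\ne\top$.

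**Definition 3.2.** A *survey* consists of:

* a context $\mathbb P$ and an order-preserving map $h:T\to\mathbb P^+$ that preserves the bounds;
* $n$ disjoint finite groups of respondents, each of size at least $d$;
* a mass function on $\mathbb P$ for each respondent.

A *panel* is a set $B$ of respondents, and its *composition* lists how many of them belong to each group. With $\xi_\rho$ drawn independently from the respondents' mass functions, let
$$\kappa_B(c)=\Pr\Big[h(c)\wedge\bigwedge_{\rho\in B}\xi_\rho\ne\bot\Big].$$
The *profile* $\kappa:T\times E_d\to[0,1]$ assigns to $(c,e)$ the average of $\kappa_B(c)$ over the panels of composition $e$.

The conflict of $B$ is $1-\kappa_B(\top)$. When it is below $1$, the combined plausibility of $h(c)$ is $\kappa_B(c)/\kappa_B(\top)$. With $d=1$ and groups of size one, the profile records these data for every coalition of $n$ sources.

A *staircase* is a down-set $D$ of $T^{op}\times S_1\times\dots\times S_n$, where the $S_i$ are step posets with $N+1$ thresholds, subject to two conditions: no element of $D$ has first coordinate $\bot$, and $\kappa_D(\top,1_i)=1$ for all $i$.

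**Theorem 3.3.** *For a map $\kappa:T\times E_d\to[0,1]$, the following are equivalent.*

* *(a) $\kappa$ is the profile of a survey.*
* *(b) $\kappa=\kappa_D$ for a staircase $D$.*
* *(c) Let $L$ be any finite lattice containing $T$ as a subposet with the same bounds, and prescribe any group sizes $\ge d$. Then there is a survey with these sizes in which $h$ extends to an embedding of $L$, and $\kappa_B=\kappa(\cdot,e)$ for every panel $B$ of composition $e\in E_d$.*
* *(d) $\kappa$ is a limit of profiles of surveys in which all members of a group have the same mass function.*

*The profiles form a compact semialgebraic set, and a defining formula can be computed from $T,n,d$.*

*Proof.* (a)⇒(b). Let $Z_i$ be the choice poset of the mass functions in group $i$. Let $D$ consist of the tuples $(c,z_1,\dots,z_n)$ such that $h(c)$ and all the chosen concepts have a meet different from $\bot$. This is a down-set, it avoids the first coordinate $\bot$, and $\kappa_D=\kappa$. Apply Lemma 2.1 and Theorem 2.2.

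(b)⇒(c). Let $\theta_{i,j}$ be the thresholds of $S_i$. Give each respondent $\rho$ of group $i$ a token $(\rho,j)$ for every $j$ with $\theta_{i,j}>\theta_{i,j-1}$. A *selection* is a nonempty set $\sigma$ of tokens, with at most one per respondent and at most $d$ per group.

If $\sigma$ has $k\ge1$ tokens from group $i$ and their largest second coordinate is $j$, let $z_i(\sigma)=(k,j)$. If it has none, let $z_i(\sigma)=0$. The map $z=(z_1,\dots,z_n)$ is order-preserving.

Apply Lemma 3.1. The objects are the pairs $(l,\varnothing)$ with $l\neq\bot$, and the pairs $(c,\sigma)$ such that $\sigma$ is a selection and $(c,z(\sigma))\in D$. Put $h(c)=\langle c\rangle$. Since $D$ is a down-set, for every $c\in T$ and every selection $\sigma$ we have
$$h(c)\wedge\bigwedge_{v\in\sigma}\langle v\rangle\ne\bot\iff(c,z(\sigma))\in D.\tag{2}$$
In particular, $\kappa_D(\top,1_i)=1$ gives $\langle v\rangle\ne\bot$ for every token $v$.

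Let $\rho$ draw $\langle(\rho,j)\rangle$ with probability $\theta_{i,j}-\theta_{i,j-1}$. The largest index drawn by $k$ members of group $i$ equals $j$ with probability $\theta_{i,j}^k-\theta_{i,j-1}^k$. Different groups are independent, so (2) gives $\kappa_B(c)=\kappa_D(c,e)$.

(c)⇒(a). Take for $L$ the Dedekind-MacNeille completion of $T$.

(c)⇒(d). Use groups of size $M$ in (c). Form a new survey in which every member of group $i$ has the average of the mass functions of that group. A draw from this average first picks an original respondent uniformly. For a composition in $E_d$, the respondents picked are distinct with probability at least $1-nd^2/M$. Hence the new profile is within $nd^2/M$ of $\kappa$.

Finally, there are finitely many choices for the down-set $D$ of a staircase. For each of them, $\kappa_D$ is a polynomial map of the thresholds, which range over a compact semialgebraic set. This proves the last assertion. Compactness and (a)⇒(b) then give (d)⇒(b). ∎

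For one group, the description is explicit.

**Corollary 3.4.** *Let $n=1$. A map $\kappa:T\times[d]\to[0,1]$ is a profile if and only if $\kappa(\bot,k)=0$ for all $k$, $\kappa(\top,1)=1$, and*
$$\kappa(c,k)^{1/k}\le\kappa(c',k')^{1/k'}\qquad\text{whenever }c\le c'\text{ and }k'\le k.$$

*Proof.* Necessity follows from Lemma 2.1. Conversely, take as thresholds the positive numbers $\kappa(c,k)^{1/k}$, padded with copies of $1$. The required staircase consists of the $(c,0)$ with $c\ne\bot$ and the $(c,(k,j))$ with $\theta_j\le\kappa(c,k)^{1/k}$. ∎

Taking $d=1$, every order-preserving function on a finite lattice with values $0$ at $\bot$ and $1$ at $\top$ is a conceptual plausibility function along some embedding.

For several groups, explicit laws describe the profiles up to a constant factor. The *cover laws* are
$$\kappa(c,e)\le\prod_j\kappa(c_j,e^{(j)})^{\lambda_j},\qquad\text{where }c\le c_j,\quad e^{(j)}\le e,\quad\lambda_j>0,\quad\sum_j\lambda_je^{(j)}\le e.$$

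**Proposition 3.5.** *Every profile satisfies the cover laws. Conversely, suppose that $\kappa:T\times E_d\to[0,1]$ satisfies them, with $\kappa(\bot,\cdot)=0$ and $\kappa(\top,1_i)=1$ for all $i$. Then some profile $\kappa'$ satisfies $\kappa\le\kappa'\le N\kappa$.*

*Proof.* We use Finner's inequality [8]. Let each $f_C\ge0$ depend only on the independent variables indexed by $C$, and let $\mu_C>0$ satisfy $\sum_{C\ni\rho}\mu_C\le1$ for all $\rho$. Then $\mathbb E\prod_Cf_C^{\mu_C}\le\prod_C(\mathbb Ef_C)^{\mu_C}$, where the sets $C$ may repeat.

Take a survey as in (c) and a panel $B$ of composition $e$. Divide each $\lambda_j$ equally among the subpanels $C$ of composition $e^{(j)}$. Let $f_C$ indicate the event that defines $\kappa_C(c_j)$. The event that defines $\kappa_B(c)$ implies all these events, so the cover law follows.

Conversely, put $W=-\log\kappa$ and fix $(c,e)$ with $\kappa(c,e)>0$. Let $H$ be the set of pairs $(c',e')$ with $c'\ge c$ and $0\ne e'\le e$. By the cover laws, $W$ is finite on $H$, and
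$$W(c,e)=\max\Big\{\sum_H\lambda_{c',e'}W(c',e'):\ \lambda\ge0,\ \sum_H\lambda_{c',e'}\,e'\le e\Big\}.$$
Linear programming duality gives $x\in\mathbb R_{\ge0}^n$ with $x\cdot e'\ge W(c',e')$ on $H$ and $x\cdot e=W(c,e)$.

Let the thresholds of $S_i$ be the numbers $\exp(-x_i)$ obtained from all such $(c,e)$, padded with copies of $1$. To $(c,e)$ associate the principal down-set of $(c,z)$, where $z_i=(e_i,j)$ with $\theta_{i,j}=\exp(-x_i)$ if $e_i>0$, and $z_i=0$ otherwise.

This down-set has value $\exp(-x\cdot e')\le\kappa(c',e')$ on $H$, with equality at $(c,e)$, and value $0$ elsewhere. The union of these at most $N$ down-sets is the required staircase. ∎

Apply the proposition to $\kappa^M$, take $M$-th roots, and let $M\to\infty$. It follows that every valid inequality between two monomials in the entries of a profile is a consequence of the cover laws and the boundary conditions.

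### 3.3 Representing belief and plausibility

Let $m_1,\dots,m_n$ be mass functions. For $e\in\mathbb N^n\setminus\{0\}$, let $m_e$ be the Dempster combination of $e_i$ copies of $m_i$, for $i\in[n]$.

**Theorem 3.6.** *Let $m_1,\dots,m_n$ be mass functions on $\mathbb P$, and let $E$ be a finite set of indices $e$ for which $m_e$ is defined. For each $e\in E$, let $p_e$ be any mass function with the same focal concepts as $m_e$.*

*Then there are a context $\mathbb P'$, an embedding $g:\mathbb P^+\to\mathbb P'^+$ and mass functions $m'_1,\dots,m'_n$ on $\mathbb P'$ such that, for all $e\in E$,*
$$\mathsf{bel}_{m'_e}\circ g=\mathsf{bel}_{p_e}\qquad\text{and}\qquad\mathsf{pl}_{m'_e}\circ g=\mathsf{pl}_{p_e}.$$
*Moreover, $\mathbb P'^+$ is a finite direct power of $\mathbb P^+$.*

*Proof.* We may assume that every source occurs in some $e\in E$. Write $|e|=\sum e_i$, $\|e\|^2=\sum e_i^2$ and $e!=\prod e_i!$. Let $C=\max_{e\in E}\|e\|^2$, and let $R$ be a large integer, to be chosen below.

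*The context.* Let $\Gamma$ be the set of pairs $\gamma=(e,c)$ with $e\in E$ and $c$ focal for $m_e$. For each $\gamma$, fix a decomposition $c=\bigwedge_{\pi\in\Pi_\gamma}c_\pi$. Here $\Pi_\gamma$ has $e_i$ *positions* belonging to source $i$, and each $c_\pi$ is focal for the source of $\pi$.

Let $J$ be the set of triples $(\gamma,b,f)$ with $b\in[R^{C-\|e\|^2}]$ and $f:\Pi_\gamma\to[R]$. Let $\mathbb P'=(A\times J,X\times J,I')$, where $(a,j)\,I'\,(x,j')$ means that $j\ne j'$ or $aIx$. Then $\mathbb P'^+\cong(\mathbb P^+)^J$, and its bottom is empty. Let $g$ be the diagonal embedding.

*The evidence.* A *token* is a tuple $(\gamma,b,\pi,\nu)$, with $\gamma,b$ as above, $\pi\in\Pi_\gamma$ and $\nu\in[R]$. It belongs to the source of $\pi$. It denotes the concept whose coordinate is $c_\pi$ at every $(\gamma,b,f)$ with $f(\pi)=\nu$, and $\bot$ elsewhere.

Given parameters $a\in[0,1]^\Gamma$, put $\lambda_\gamma=(a_\gamma/e!)^{1/|e|}$ for $\gamma=(e,c)$. Give each token of $\gamma$ that belongs to source $i$ the weight $\lambda_\gamma R^{2e_i-1}$.

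For $e'\in E$, an *$e'$-list* consists of $e'_1$ tokens of source $1$, then $e'_2$ tokens of source $2$, and so on, with repetitions allowed. Its weight is the product of their weights. Its meet $y$ differs from $\bot$ exactly when all its tokens share $(\gamma,b)$ and tokens with the same position are equal.

In that case, every coordinate of $y$ other than $\bot$ equals the meet $c'$ of the concepts $c_\pi$ involved. We call $c'$ the *value* of the list. It is focal for $m_{e'}$, and for all $x\in\mathbb P^+$,
$$y\le g(x)\iff c'\le x,\qquad\quad y\wedge g(x)\ne\bot\iff c'\wedge x\ne\bot.\tag{3}$$

*Separating the combinations.* Let $Z_{(e',c')}(a)$ be the total weight of the $e'$-lists of value $c'$, divided by $R^{C+\|e'\|^2}$.

Fix $\gamma=(e,c)$ and a sequence of positions of $\gamma$ that fits $e'$ and has $q$ distinct entries. It underlies $R^{C-\|e\|^2+q}$ lists with meet different from $\bot$. Each has weight $\lambda_\gamma^{|e'|}R^{2e\cdot e'-|e'|}$. So their contribution to $Z$ is
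$$\lambda_\gamma^{|e'|}\,R^{-\|e-e'\|^2-(|e'|-q)}.$$

The exponent of $R$ vanishes exactly when $e'=e$ and the sequence enumerates $\Pi_\gamma$. There are $e!$ such sequences, and together they contribute $a_\gamma$ to $Z_\gamma$. Every other contribution is at most $1/R$, and their number $K$ does not depend on $R$. Therefore
$$Z(a)=a+\eta(a),$$
where $\eta$ is continuous and has all its coordinates in $[0,K/R]$.

*Exact values.* Put $t_{(e,c)}=p_e(c)>0$, and choose $R>K/\min_\gamma t_\gamma$. Then $a\mapsto t-\eta(a)$ maps $[0,1]^\Gamma$ into $(0,1]^\Gamma$. By Brouwer's theorem it has a fixed point $a$, and $Z(a)=t$.

Let $m'_i$ draw the concept of a token of source $i$, with probability proportional to the weight of the token. This normalisation multiplies the weights of all $e'$-lists by one constant. Hence, conditionally on a meet different from $\bot$, the value of a random $e'$-list has law $p_{e'}$. The theorem follows from (3). ∎

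**Corollary 3.7.** *Every finite family $(p_e)_{e\in E}$ of mass functions that are positive on all of $\mathbb P^+\setminus\{\bot\}$ has a representation as in Theorem 3.6.*

*Proof.* Take every $m_i$ uniform on $\mathbb P^+\setminus\{\bot\}$. ∎

*Remark.* Finite powers of powerset algebras are powerset algebras. So Theorem 3.6 and Corollary 3.7 also hold within classical Dempster-Shafer theory.

### 3.4 Two logics of conceptual evidence

*Terms* are built from variables with $\wedge,\vee,\bot,\top$, and are evaluated in $\mathbb P^+$ under a valuation. *Formulas* are Boolean combinations of polynomial inequalities with integer coefficients. We consider two choices of unknowns.

* In $\mathcal L_\kappa$, the unknowns are $\kappa(t,e)$. A model is a survey in which $h$ is given by a valuation, and $d$ is the largest entry of an index in the formula.
* In $\mathcal L_\oplus$, the unknowns are $\mathsf{bel}_e(t)$ and $\mathsf{pl}_e(t)$. A model consists of a context, a valuation and mass functions $m_i$ such that all the $m_e$ mentioned are defined.

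**Theorem 3.8.**

1. *Satisfiability in $\mathcal L_\kappa$ is decidable, and is unaffected by prescribing any group sizes $\ge d$.*
2. *For one group, a formula of $\mathcal L_\kappa$ is valid if and only if it follows over the reals from the following axioms, where $u\le t$ ranges over the inequalities valid in bounded lattices:*
$$\kappa(\bot,k)=0,\qquad\kappa(\top,1)=1,\qquad\kappa(u,k)\le\kappa(t,k),\qquad\kappa(t,k+1)^k\le\kappa(t,k)^{k+1}.$$
3. *Satisfiability in $\mathcal L_\oplus$ is decidable.*
4. *For linear formulas of $\mathcal L_\oplus$ with indices in $\{0,1\}^n$, satisfiability is NP-complete.*

*Proof.* Let $T$ consist of $\bot$, $\top$ and the subterms of the formula, regarded as a subposet of the free bounded lattice. The order of that lattice is decidable in polynomial time [10].

Let $L$ be the Dedekind-MacNeille completion of the closure of $T$ under meets. This completion preserves existing meets and joins. Hence each term of $T$ evaluates to itself in $L$.

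(1) and (2). Every model yields a profile on $T$. Conversely, by Theorem 3.3(c) applied to $L$, every profile comes from a model with any prescribed group sizes $\ge d$. Item 1 now follows from Theorem 3.3 and the decidability of the ordered field of reals [18]. Item 2 follows from Corollary 3.4.

(3). Let $E$ be the set of indices in the formula, and discard the sources that do not occur. The *type* of a concept $x\ne\bot$ is the pair $(F,G)$, where
$$F=\{t\in T:x\le t\},\qquad G=\{t\in T:x\wedge t\ne\bot\}.$$
We regard it as a vector in $\{0,1\}^{2|T|}$. The *pattern* of a model is the family $(\Sigma_e)_{e\in E}$, where $\Sigma_e$ is the set of types of the focal concepts of $m_e$.

The vector $(\mathsf{bel}_e(t),\mathsf{pl}_e(t))_{t\in T}$ is a convex combination of $\Sigma_e$ with strictly positive coefficients. By Theorem 3.6, every choice of such combinations, one for each $e$, is attained by some model. By [18], it therefore suffices to list the patterns of models.

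Given a model, choose for every $e\in E$ and $\tau\in\Sigma_e$ one tuple of focal concepts of the sources that witnesses $\tau$. Make each source uniform on the concepts chosen for it. This does not change the pattern.

Next, keep only the meets of the chosen concepts and of the values of the terms in $T$. These form a lattice in which the terms of $T$ keep their values and the types are unchanged. Its size is at most $2^k$, where $k=|T|+4^{|T|}\sum_{e\in E}|e|$. Every finite lattice is the concept lattice of a context with empty bottom, so a finite search lists the patterns.

(4). Hardness follows from propositional satisfiability, since the statements $\mathsf{bel}_e(p)\ge1$ for distinct variables $p$ are independent. For the upper bound, we identify indices with sets of sources.

Call a pair $(F,G)$ of subsets of $T$ *coherent* if $\top\in G$, $\bot\notin G$, and the following hold in the free lattice, for $f=\bigwedge F$ and all $t\in T$:

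* if $f\le t$, then $t\in F$;
* if $u\in G$ and $f\wedge u\le t$, then $t\in G$.

Types are coherent, and coherence can be checked in polynomial time. A *thread* for $e\in E$ assigns a coherent pair $(F_{e'},G_{e'})$ to each $e'\in E$ with $e'\subseteq e$, so that $F_{e'}$ grows and $G_{e'}$ shrinks as $e'$ grows. A finite family of threads, with at least one for each $e\in E$, defines a pattern: $\Sigma_{e'}$ consists of all the pairs assigned to $e'$.

*Every such pattern is the pattern of a model.* Use a token $(\omega,i)$ for each thread $\omega$ for $e$ and each $i\in e$. Apply Lemma 3.1 to $L$. The objects are the pairs $(l,\varnothing)$ with $l\neq\bot$ and, for each pair $(F_{e'},G_{e'})$ of each thread $\omega$,
$$\Big(u\wedge\bigwedge F_{e'},\ \{\omega\}\times e'\Big)\qquad(u\in G_{e'}).$$
By coherence, no first coordinate is $\bot$. Let source $i$ draw one of its tokens uniformly.

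Tokens of different threads have meet $\bot$. The meet of the tokens in $\{\omega\}\times e'$ consists of the objects that $\omega$ contributes at the indices $e''\supseteq e'$. Their first coordinates all lie below $\bigwedge F_{e'}$, which is one of them. So this meet lies below $t$ exactly when $t\in F_{e'}$. It shares an object with $t$ exactly when $t\in\bigcup_{e''\supseteq e'}G_{e''}=G_{e'}$. This proves the claim.

*Polynomially many threads suffice.* In a model of the formula, each focal concept of $m_e$ yields a thread for $e$: choose a witnessing tuple and take the types of the meets of its subtuples. Process $E$ in order of decreasing size. At $e$, let $\Sigma^\circ\subseteq\Sigma_e$ be the set of types assigned to $e$ by the threads already chosen.

In the convex combination for $e$, reserve a small positive weight for each member of $\Sigma^\circ$, and apply Carathéodory's theorem to the rest. This expresses the same vector as a strictly positive combination of $\Sigma^\circ$ and between $1$ and $2|T|+1$ types from $\Sigma_e$. Add a thread for $e$ for each of the latter. Threads added later assign nothing to $e$.

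It remains to guess at most $|E|(2|T|+1)$ threads and the truth values of the inequalities, and to find positive coefficients by linear programming. The claim above and Theorem 3.6 show that this procedure is sound. ∎

*Remark.* Suppose that a formula of $\mathcal L_\kappa$ is built from non-strict inequalities by conjunction and disjunction. The approximations in the proof of (c)⇒(d) keep the embedding of $L$. Hence the formula is valid if and only if it holds whenever the members of each group have identical mass functions. Such laws about Dempster powers are therefore decidable too.

## 4 Example: preference aggregation

In this section, we show how an extension of the database can reverse a unanimous preference.

**The scenario.** As in [11, Section 4], a film database has three pairwise disjoint genres: comedy, action and horror. A group of $n\ge2$ friends express their preferences as mass functions. On this lattice, the combined mass of a genre $c$ is proportional to
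$$\prod_i\big(m_i(c)+m_i(\top)\big)-\prod_im_i(\top).$$
So if every friend gives comedy more mass than horror, the group does too.

**Finer preferences.** Now let the friends use concepts of a larger database. Corollary 3.7 allows us to prescribe mass $0.97$ on comedy for every proper coalition, and mass $0.97$ on horror for the whole group. In both cases, $\top$ and each of the other two genres receive $0.01$. It also gives a single preference whose first $n$ Dempster powers alternate between these two verdicts.

**The role of conflict.** In the first construction, horror has plausibility $0.02$ for each friend and $0.98$ for the group. A cover law then shows that the conflict of the group is at least $1-0.02^n/0.98$. The reversal is thus constrained in $\mathcal L_\kappa$, through a quantity that $\mathcal L_\oplus$ does not mention.

## 5 Example: categorization

In this section, we show that the independence from group sizes in Theorem 3.3 fails on sets, and fails for belief.

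**Two users.** Arrange four songs in a square, with rows for tempo and columns for instrumentation. Let $T$ be the lattice of all sets of songs. One user gives mass $1/2$ to each row, and another gives mass $1/2$ to each column. They have no conflict.

Apply Theorem 3.3 with $n=1$ and $d=2$. For every $M\ge2$, there is an embedding $h$ of $T$ into a concept lattice with $M$ users, each of whom has the average plausibilities of the original two on $T$. No pair of these users is in conflict.

**Belief cannot be matched.** Suppose that $M$ users reproduce the average beliefs along an embedding $h$. By Möbius inversion, these beliefs determine the average law of the least $c\in T$ with $\xi_\rho\le h(c)$. That law is uniform on the two rows and the two columns.

Let $a_\rho,a'_\rho,b_\rho,b'_\rho$ be the four probabilities for user $\rho$. They sum to $1$ for each user, and each sums to $M/4$ over the users. Distinct rows conflict, and so do distinct columns. Since $a_\rho a'_\rho+b_\rho b'_\rho\le1/4$, the total conflict over ordered pairs is at least
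$$2\sum_{\rho\ne\rho'}\big(a_\rho a'_{\rho'}+b_\rho b'_{\rho'}\big)\ \ge\ \frac{M^2}4-\frac M2 .$$
This is positive for $M\ge3$.

**Plausibility cannot be matched on sets.** An embedding of $T$ into a powerset preserves complements, so the average plausibilities determine the average beliefs. By the previous paragraph, the profile of the two users cannot be reproduced by three or more users along such an embedding.

## 6 Conclusion

We have described the joint values of plausibility and conflict, and those of normalised belief and plausibility, under Dempster's rule on finite contexts with empty bottom. Each description yields a decidable logic of conceptual evidence.

**Belief together with conflict.** Neither logic contains both quantities. Section 5 shows that their joint laws depend on the sizes of the groups, so Theorem 3.3 does not extend to them as stated.

**Identical mass functions.** When the members of each group have identical mass functions, Theorem 3.3 determines the closure of the set of profiles. We have not determined which points of this closure are attained on a finite context.

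**Inhabited bottom concepts.** The framework of [11] also allows an object to have every feature. All plausibilities then equal $1$, and there is no conflict. The proof of Theorem 3.6 relies on conflict, and does not describe belief on such contexts.
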